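# Approximate Sparsity Class and a Phase Transition in Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate sparsity class of Zhang (2025) restricts the Fourier coefficients of a density twice: the $j$-th largest is at most $Aj^{-k}$, and the tail sums are at most $CJ^{1-2k}$. The second restriction alone gives the minimax rate, so we ask whether the first has any statistical value. For every $k>1/2$, and for bases including the cosine basis, we show that it lowers the asymptotic minimax risk if and only if
$$C>C_*:=\frac{A^2}{(2k-1)\,(E|Z|^{1/k})^{2k}},\qquad Z\sim N(0,1).$$
Linear series estimators cease to be asymptotically minimax at the same point. At relative distance $\delta$ above $C_*$, the gain from sparsity has exact order $\delta^2(\log(1/\delta))^{-(2k+1)/(4k)}$. We also give one estimator that attains the minimax constant for all $(k,A,C)$.

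**Keywords:** Approximate sparsity; Minimax constant; Phase transition; Adaptive density estimation

**JEL classification codes:** C13; C14

## 1 Introduction

Orthogonal series have been used to estimate densities since Čencov (1962). Let $X_1,\dots,X_n$ be i.i.d. with density $f=\sum_j\theta_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis of $L^2[0,1]$. Most series estimators can be written as
$$\hat f=\sum_{j}\omega_j\hat\theta_j\phi_j,\qquad \hat\theta_j=\frac1n\sum_{i=1}^n\phi_j(X_i).\tag{1}$$
We call (1) *linear* if the weights are deterministic and square summable. Linear estimators attain the exact minimax constant on Sobolev ellipsoids; see Pinsker (1980) and, for densities, Efromovich (2008). On sufficiently sparse classes they miss even the rate, and the weights must depend on the data; see Donoho and Johnstone (1994b, 1998) and Donoho et al. (1996).

The approximate sparsity class of Zhang (2025) lies on the border between these cases. It combines a *re-ordering restriction* $|\theta_{(j)}|\le Aj^{-k}$ with a *tail restriction* $\sum_{j>J}\theta_j^2\le CJ^{1-2k}$. Assuming uniform boundedness, Zhang obtains the minimax rate $n^{-(2k-1)/(2k)}$ and attains it up to a logarithmic factor by hard thresholding. His minimax upper bound, however, uses only the tail restriction. We therefore ask when the re-ordering restriction, which gives the class its name, makes estimation any easier.

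The question concerns constants, and it arises because the exponents of the two restrictions match. We show that the answer changes at the explicit value $C_*$. For $C\le C_*$, the re-ordering restriction has no effect on the minimax constant and a linear estimator is asymptotically minimax. This range includes the value $C=A^2/(2k-1)$ that Zhang uses in his sandwich argument. For $C>C_*$, the constant is strictly smaller and no linear estimator attains it. We determine the order of the gain throughout this range. Near $C_*$ it is not quadratic, as a perturbation argument would suggest, but smaller by a fractional power of a logarithm.

Each restriction has been studied separately in Gaussian noise. The closest work is Ermakov (2017), who found the exact constant under the tail restriction and showed that a linear estimator attains it. Johnstone (1994) treated weak $\ell_p$ balls, and Rivoirard (2006) treated weak Besov balls. Guo, Weng and Maleki (2022) combined exact sparsity with an $\ell_2$ bound in finite dimension, and found that linear shrinkage or thresholding is preferable in different limiting regimes of the signal-to-noise ratio. To our knowledge, neither the critical constant nor the behavior near it has appeared before.

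Our reduction to scalar Bayes problems follows the minimax Bayes method of Pinsker and of Donoho and Johnstone. We carry it out directly for densities, because the equivalence with white noise (Nussbaum, 1996) needs smoothness and positivity assumptions that the class need not satisfy. The new work lies mainly in the analysis of the resulting variational problem. Our estimator combines the blockwise empirical Bayes idea of C.-H. Zhang (2005) with the linear aggregation of Rigollet and Tsybakov (2007).

Section 2 gives the definitions. Section 3 states the results on minimax risk. Section 4 presents the estimator and an example, and Section 5 concludes. All proofs are in the appendix.

## 2 Approximate Sparsity Class and Its Limiting Profiles

Fix $k>1/2$ and put $p=1/k\in(0,2)$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ under Lebesgue measure.

**Definition 2.1** (Zhang, 2025). For an orthonormal basis $\Phi=\{\phi_j\}_{j\ge1}$, the *full approximation set* $\mathcal A_k(\Phi,A,C)$ consists of the functions $\sum_j\theta_j\phi_j$ such that
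$$|\theta_1|\le A,\qquad \sum_{j>J}\theta_j^2\le CJ^{1-2k}\quad\text{for all }J\ge1.$$
The *approximate sparsity class* $\Theta_k(\Phi,A,C)$ is the subset on which the $j$-th largest absolute coefficient is at most $Aj^{-k}$ for every $j$. The sets of densities in these classes are denoted by $\tilde{\mathcal A}_k$ and $\tilde\Theta_k$.

The re-ordering restriction is equivalent to
$$\#\{j:|\theta_j|\ge u\}\le (A/u)^p\quad\text{for all }u>0,\tag{2}$$
and it suffices to check (2) at the nonzero values of $|\theta_j|$.

**Condition A.**

(i) $\phi_1\equiv1$ and $\sup_j\|\phi_j\|_\infty<\infty$.

(ii) $\phi_j^2\to1$ weakly in $L^2[0,1]$.

(iii) There is a constant $c_0$ such that, for every $J\ge2$, the interval $[0,1]$ can be partitioned into at most $J^{c_0}$ sets on each of which $\phi_1,\dots,\phi_J$ oscillate by at most $1/J$.

The cosine, trigonometric and Walsh–Paley bases satisfy Condition A. Since every density has $\theta_1=1$, we assume $A\ge1$ in statements about densities. The densities need not be bounded. Let
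$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2,$$
and let $R_n^{\rm lin}(\mathcal F)$ be the same infimum over linear estimators.

The coefficients that determine the risk have index of order $n^{1/(2k)}$ and size of order $n^{-1/2}$. The next definition describes them on these scales. We write $G[\psi]=\int\psi\,dG$ and identify absolutely continuous measures with their densities. Let $\gamma_v=N(0,v)$ and $\gamma=\gamma_1$. For independent $X\sim G$ and $Z\sim\gamma$, the scalar Bayes risk is
$$b(G)=\inf_D E\,(D(X+Z)-X)^2 .$$

**Definition 2.2.** A *profile* is a measurable family $(G_t)_{t>0}$ of symmetric probability measures on $\mathbf R$. It is *admissible* if, for all $u,T>0$,
$$\int_0^\infty G_t(|x|>u)\,dt\le (A/u)^p,\qquad \int_T^\infty G_t[x^2]\,dt\le CT^{1-2k}.\tag{3}$$
For $A,C>0$, let $V_k(A,C)$ be the supremum of $\int_0^\infty b(G_t)\,dt$ over admissible profiles.

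The variances $v_t:=(2k-1)Ct^{-2k}$ give equality in the second constraint. The Gaussian profile $G_t=\gamma_{v_t}$ has total Bayes risk
$$L_k(C):=\int_0^\infty\frac{v_t}{1+v_t}\,dt=\big((2k-1)C\big)^{\frac1{2k}}\,\frac{\pi/(2k)}{\sin(\pi/(2k))},$$
which is Ermakov's constant.

## 3 Minimax Constant and Phase Transition for Approximate Sparsity Class

We first show that $V_k$ and $L_k$ are the minimax constants.

**Theorem 3.1.** *Assume Condition A, and let $k>1/2$, $A\ge1$ and $C>0$. Then*
$$n^{\frac{2k-1}{2k}}R_n(\tilde\Theta_k)\to V_k(A,C).$$
*With the same normalization, each of $R_n^{\rm lin}(\tilde\Theta_k)$, $R_n^{\rm lin}(\tilde{\mathcal A}_k)$ and $R_n(\tilde{\mathcal A}_k)$ converges to $L_k(C)$.*

Thus linear estimators never benefit from the re-ordering restriction, in line with the quadratic hull principle of Donoho, Liu and MacGibbon (1990). The quantity $1-V_k/L_k$ measures both the value of that restriction and the value of nonlinear estimation. Our main result determines when it is positive and how large it is.

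**Theorem 3.2.** *Let $k>1/2$, let $A,C>0$, and put $C_*=A^2/\big((2k-1)(E|Z|^{1/k})^{2k}\big)$.*

*(i) If $C\le C_*$, then $V_k(A,C)=L_k(C)$.*

*(ii) If $C>C_*$ and $\delta:=1-(C_*/C)^{1/(2k)}$, then*
$$\frac{c_k\,\delta^2}{(\log(e/\delta))^{\frac{2k+1}{4k}}}\ \le\ 1-\frac{V_k(A,C)}{L_k(C)}\ \le\ \frac{c_k'\,\delta^2}{(\log(e/\delta))^{\frac{2k+1}{4k}}},$$
*where $c_k,c_k'>0$ depend only on $k$.*

**Corollary 3.1.** *In the setting of Theorem 3.1, the following are equivalent:*

*(a) $C\le C_*$;*

*(b) $R_n(\tilde\Theta_k)/R_n(\tilde{\mathcal A}_k)\to1$;*

*(c) $R_n^{\rm lin}(\tilde\Theta_k)/R_n(\tilde\Theta_k)\to1$.*

The value $C_*$ is the largest $C$ for which the Gaussian profile is admissible. Since $1/k<2$, we have $(E|Z|^{1/k})^{2k}<1$, so $C_*$ always exceeds $A^2/(2k-1)$.

The logarithm in (ii) arises as follows. Above $C_*$, admissibility can be restored by deforming every Gaussian by a relative amount $\delta$, at a cost of order $\delta^2$ in Bayes risk. The re-ordering restriction, however, involves only $\int G_t\,dt$. One can therefore cancel the first $m$ moments of the deformation by an oscillation near the origin, and spread the opposite oscillation thinly over many later coordinates. After noise is added, only coordinates with variance of order $m$ or more carry an appreciable cost. Positivity allows $m\asymp\sqrt{\log(1/\delta)}$. The first inequality in (ii) shows that no profile improves on this order.

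Far above the critical point, $L_k$ grows like a power of $C$, whereas $V_k$ grows only logarithmically.

**Theorem 3.3.** *For fixed $k>1/2$, as $C/A^2\to\infty$,*
$$V_k(A,C)=(1+o(1))\,\frac{2k}{2k-1}\,A^{1/k}\left(\frac{2}{2k-1}\log\frac{C}{A^2}\right)^{\frac{2k-1}{2k}}.$$

This is the counterpart for our class of the weak $\ell_p$ formula of Johnstone (1994), and the proof uses his truncated Pareto priors.

## 4 Sharp Minimax Adaptive Density Estimator

### 4.1 Preliminaries

A researcher will rarely know on which side of $C_*$ the problem lies. We therefore let each weight depend on both the index and the size of the empirical coefficient, and learn this dependence from a small held-out sample.

For $n\ge3$, put $\ell=\lceil\log n\rceil$, $n''=\lceil n/\ell\rceil$ and $n'=n-n''$. Let $\hat\theta_j'$ and $\hat\theta_j''$ be the empirical coefficients computed from the first $n'$ and the last $n''$ observations, and let $y_j=\sqrt{n'}\,\hat\theta'_j$.

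**Definition 4.1.** The estimator $\hat f^*$ is constructed in four steps.

1. Partition $\{2,\dots,n\}$ into *blocks* according to the value of $\lfloor\ell\log j\rfloor$.
2. Partition each block into *cells* according to the value of $\lfloor\ell\min(|y_j|,\ell)\rfloor$.
3. Summing over cells $B$, and with $0/0=0$, set
$$\tilde f=1+\sum_B\omega_B\sum_{j\in B}\hat\theta_j'\phi_j,\qquad \omega_B=\frac{\sum_{j\in B}\hat\theta'_j\hat\theta''_j}{\sum_{j\in B}(\hat\theta'_j)^2}.$$
4. Let $\hat f^*$ be the $L^2$ projection of $\tilde f$ onto the closed convex set of densities.

Regressing one part of a sample on another to learn a shrinkage rule also appears in Coey and Cunningham (2019). The last step is that of Gajek (1986), and it cannot increase the loss.

### 4.2 Main results

**Theorem 4.1.** *Assume Condition A. For every $k>1/2$, $A\ge1$ and $C>0$,*
$$\limsup_{n\to\infty}\ n^{\frac{2k-1}{2k}}\sup_{f\in\tilde\Theta_k(\Phi,A,C)}E_f\|\hat f^*-f\|^2\le V_k(A,C).$$

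By Theorem 3.1, this bound is an equality. Theorem 4.2 of Zhang (2025) gives the order $(\log^2n/n)^{(2k-1)/(2k)}$ for uniformly bounded classes. For bases satisfying Condition A, Theorem 4.1 removes both the logarithm and the boundedness assumption, and gives the exact constant on either side of $C_*$.

### 4.3 Example Using Cosine Basis

Let $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. Condition A(ii) follows from the Riemann–Lebesgue lemma, and A(iii) holds with $5J^2$ intervals of equal length.

For $k=1$ the critical constant is $\pi A^2/2$. For $k=2$, the decay associated with twice differentiable densities, it is
$$C_*=\frac{\pi^2}{6\,\Gamma(3/4)^4}\,A^2\approx0.729\,A^2 .$$
Hence $n^{3/4}R_n(\tilde\Theta_2)$ converges to $\pi(3C)^{1/4}/(2\sqrt2)$ exactly when $C\le C_*$.

Both regimes occur in Zhang (2025). His sandwich constant $C=A^2/3$ is below $C_*$. His simulation design has $k=2$, $A=2$ and $10^3\sum_{j>10}\theta_j^2>6.4A^2$, so every class with these $k$ and $A$ that contains it is above $C_*$.

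## 5 Concluding Remarks

The re-ordering restriction lowers the minimax constant exactly when the tail constant exceeds $C_*$. We have found the order of the gain for all $C>C_*$ and the asymptotic value of the risk for large $C/A^2$. At intermediate values we know $V_k$ through its variational formula, not in closed form. It would be interesting to know whether the leading constant of the metric entropy changes at the same point.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

The upper bound on $R_n(\tilde\Theta_k)$ is Theorem 4.1. Step 5 uses Theorem 3.2(i). The proofs of those two results do not depend on this one. Put $N=n^{1/(2k)}$, so that the normalizing factor is $n/N$.

*Step 1: Simple profiles.* Call a profile *simple* if there are a finite symmetric set $S\ni0$ and numbers $T,\eta>0$ such that:

- every $G_t$ is supported on $S$;
- $G_t$ is the point mass at zero for $t>T$;
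- (3) holds with both right sides multiplied by $1-\eta$.

Given an admissible profile and an integer $i\ge2$, replace $G_t$ by the point mass at zero for $t>i$. For $t\le i$, take its image under
$$x\mapsto(1-1/i)\operatorname{sign}(x)\min(\lfloor i|x|\rfloor/i,\ i).$$
The result is simple and converges weakly to $G_t$ for each $t$ as $i\to\infty$. By Lemma C.1(a) and Fatou's lemma, $V_k$ is the supremum over simple profiles.

*Step 2: A prior on the class.* Fix a simple profile and let $J=\lceil TN\rceil$. Draw independent variables
$$x_j\sim\bar G_j:=N\int_{(j-1)/N}^{j/N}G_t\,dt\quad(2\le j\le J),\qquad\text{and set}\qquad f_x=1+n^{-1/2}\sum_{j=2}^Jx_j\phi_j .$$

For positive $u\in S$, the count $\#\{j:|x_j|\ge u\}$ has mean at most $(1-\eta)N(A/u)^p$ and variance $O(N)$. With probability tending to one, (2) therefore holds at $u/\sqrt n$ with slack of order $N$. For large $n$ it also holds at the value $\theta_1=1$, since $A\ge1$.

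For $1\le i<J$, the sum $\sum_{j>i}x_j^2$ has mean at most $(1-\eta)nCi^{1-2k}$. This leaves slack at least $\eta nCJ^{1-2k}\asymp N$ in the tail restriction. By Kolmogorov's inequality, the deviations from these means are $O_P(\sqrt N)$ uniformly in $i$.

Finally, apply Hoeffding's inequality at one point of each set in Condition A(iii). A union bound gives $\|f_x-1\|_\infty=O_P(\sqrt{N\log N/n})=o_P(1)$.

Replacing one coordinate by another element of $S$ changes the counts and tail sums by $O(1)$, and changes $f_x$ uniformly by $O(n^{-1/2})$. Consequently there is a sequence $\epsilon_n\to0$ for which the events
$$E_j=\{f_x\in\tilde\Theta_k\text{ and }\|f_x-1\|_\infty\le\epsilon_n\text{ whichever value in }S\text{ is assigned to }x_j\}$$
satisfy $\min_jP(E_j)\to1$. The event $E_j$ depends only on the coordinates other than $x_j$.

*Step 3: Lower bound for all estimators.* Condition on those coordinates and suppose that $E_j$ holds. Let $f_0$ be the density with $x_j=0$. The likelihood ratio of $x_j=u$ to $x_j=0$ is
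$$\Lambda_u=\prod_{i=1}^n\big(1+un^{-1/2}\zeta(X_i)\big),\qquad\zeta=\phi_j/f_0.$$
Under $f_0$, the variable $\zeta(X_i)$ is uniformly bounded, with mean zero and variance $1+O(\epsilon_n)$. By Taylor expansion and the central limit theorem, $(\Lambda_u)_{u\in S}$ converges in law to $(e^{uZ-u^2/2})_{u\in S}$. This holds along every sequence of indices $j$ and conditioning values in $E_j$.

The conditional Bayes risk for estimating $x_j$ equals
$$E_{f_0}\min_a\sum_{u\in S}\bar G_j(\{u\})(a-u)^2\Lambda_u .$$
The integrand is nonnegative and continuous in $(\bar G_j,\Lambda)$, and the probability measures on $S$ form a compact set. Passing to subsequences and using the portmanteau theorem shows that this risk is at least $b(\bar G_j)-o(1)$, uniformly. By Bessel's inequality and the concavity of $b$,
$$nR_n(\tilde\Theta_k)\ge\sum_{j=2}^JP(E_j)\big(b(\bar G_j)-o(1)\big)\ge N\int_0^\infty b(G_t)\,dt-o(N).$$
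Step 1 now gives the lower bound $V_k(A,C)$.

*Step 4: Lower bound for linear estimators.* Fix $0<t_0<T$ and $\eta\in(0,1)$. For $t\in[t_0,T]$, let $G_t$ put mass $(1-\eta)v_t/(2M^2)$ at each of $\pm M$ and the rest at zero. For other $t$, put all the mass at zero. This profile is simple for large $M$, because $p<2$ implies $Ct_0^{1-2k}M^{-2}\le(A/M)^p$.

Use the prior of Step 2 and write $a_j=\bar G_j[x^2]$. On $E_j$ we have $\operatorname{Var}_{f_x}\phi_j(X_1)=1+o(1)$. The average of $nE(\omega_j\hat\theta_j-\theta_j)^2$ over $x_j$ is thus at least
$$(1-o(1))\,\omega_j^2+(1-\omega_j)^2a_j\ge(1-o(1))\frac{a_j}{1+a_j}.$$
Sum over $j$ and let $n\to\infty$. Then let $\eta,t_0\to0$ and $T\to\infty$. We obtain $\liminf\,(n/N)R_n^{\rm lin}(\tilde\Theta_k)\ge L_k(C)$.

*Step 5: The full approximation set.* Take $\omega_1=1$ and, for $j\ge2$, $\omega_j=u_j/(1+u_j)$ with $u_j=v_{(j-1)/N}$. For $f\in\tilde{\mathcal A}_k$ and $i\ge1$, we have $n\sum_{j>i}\theta_j^2\le\sum_{j>i}u_j$. Since $(1-\omega_j)^2$ increases, summation by parts, as in Ermakov (2017), and Lemma C.3 give
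$$nE_f\|\hat f-f\|^2\le\sum_{j\ge2}\big(\omega_j^2+(1-\omega_j)^2u_j\big)+o(N)\le NL_k(C)+o(N),$$
uniformly in $f$. Together with Step 4, this proves both linear limits.

Lastly, $\tilde{\mathcal A}_k$ contains $\tilde\Theta_k(\Phi,A',C)$ for every $A'\ge1$. For large $A'$, Step 3 and Theorem 3.2(i) give the lower bound $L_k(C)$ for the normalized risk $R_n(\tilde{\mathcal A}_k)$. ∎

### A.2 Proof of Theorem 3.2

In this proof, $c$ denotes positive constants that depend only on $k$.

*Step 1: Normalization and part (i).* Replacing $G_t$ by $G_{t/a^p}$ shows that
$$V_k(aA,a^2C)=a^pV_k(A,C)\qquad(a>0).\tag{4}$$
The constant $L_k$ scales in the same way, so we may assume $v_t=t^{-2k}$. Let $\kappa=E|Z|^p$. By Tonelli's theorem,
$$\int_0^\infty\gamma_{v_t}(|x|>u)\,dt=\kappa u^{-p}.\tag{5}$$
The first bound in (3) is $(1-\delta)\kappa u^{-p}$, where $\delta=1-(C_*/C)^{1/(2k)}$. The Gaussian profile is therefore admissible exactly when $C\le C_*$.

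For an admissible profile, define its *deficit* $\Delta=L_k-\int_0^\infty b(G_t)\,dt$. Let $\alpha(t)=(1+v_t)^{-2}$, which increases from $\alpha(0+)=0$. The second constraint in (3) gives
$$\int_0^\infty\alpha(t)G_t[x^2]\,dt=\int_0^\infty\alpha'(T)\int_T^\infty G_t[x^2]\,dt\,dT\le\int_0^\infty\alpha(t)v_t\,dt<\infty.$$
With $I_v$ the relative Fisher information of Lemma C.1(b), it follows that
$$\Delta\ge\int_0^\infty I_{v_t}(G_t)\,dt\ge0.\tag{6}$$
This proves (i).

From now on $0<\delta<1$. Steps 2–4 bound the deficit of every admissible profile from below. Steps 5–7 construct a profile whose deficit has the same order.

*Step 2: A test function.* For an integer $m\ge1$, consider the entire function
$$\psi(z)=e^{-z^2/40}\sum_{l\ge m}\frac{(z^2/40)^l}{l!}.$$
For real $x$ we have $\psi(x)=P(U<|x|)$, where $U>0$ and $U^2/40$ has the Gamma$(m,1)$ law. In particular,
$$\psi(x)\le\frac{(x^2/40)^m}{m!}\le5^{-m}e^{x^2/8},\qquad\int_0^\infty(1-\psi)=EU\le\sqrt{40m}.\tag{7}$$
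Since $p<2$, the moment $EU^{-p}$ is finite. Evaluate (3) and (5) at $u=U$, take expectations, and apply Jensen's inequality:
$$\int_0^\infty\big(\gamma_{v_t}[\psi]-G_t[\psi]\big)\,dt\ge\delta\kappa\,EU^{-p}\ge\delta\kappa(40m)^{-p/2}.\tag{8}$$

We next write $\psi$ as a Gaussian convolution. For $z=y+iw$, the series for $\psi$ and the finite sum for $1-\psi$ give
$$|\psi(z)|\le e^{w^2/20}\psi(|z|),\qquad|1-\psi(z)|\le e^{w^2/20}(1-\psi(|z|))\le e^{w^2/20}(1-\psi(y)).$$
Hence $\chi(y):=E\psi(y+iZ)$ is well defined, continuous, real and even. By (7) and the inequality $e^{3/2}<5$,
$$\|\chi\|_\infty\le c,\qquad\int_{\mathbf R}|1-\chi|\le c\sqrt m,\qquad|\chi(y)|\le ce^{-m}\ \text{ for }|y|\le2\sqrt m.\tag{9}$$
If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is rotation invariant. The mean value property therefore gives $E\chi(x+Z')=\psi(x)$.

*Step 3: Stein's equation.* We compare expectations through Stein's equation and Fisher information; see Ley and Swan (2013) for this general device. Fix $t$, put $\tau=1+v_t$, and let $\bar\chi=\gamma_\tau[\chi]=\gamma_{v_t}[\psi]$. The odd function
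$$h_t(y)=\frac1{\gamma_\tau(y)}\int_0^y(\chi-\bar\chi)\gamma_\tau$$
solves $h_t'-yh_t/\tau=\chi-\bar\chi$. Since $\chi$ is even, for $y\ge0$ we also have
$$h_t(y)=\frac1{\gamma_\tau(y)}\int_y^\infty\big((1-\chi)-(1-\bar\chi)\big)\gamma_\tau.$$
Here $\gamma_\tau$ is decreasing, $\int_y^\infty\gamma_\tau\le\sqrt{\pi\tau/2}\,\gamma_\tau(y)$, and $|1-\bar\chi|\le(2\pi\tau)^{-1/2}\int_{\mathbf R}|1-\chi|$. Thus $\|h_t\|_\infty\le c\sqrt m$.

By (9), $|\bar\chi|\le ce^{-m}+ce^{-2m/\tau}\le ce^{-m/\tau}$. The first formula for $h_t$ then gives $|h_t(y)|\le c\sqrt m\,e^{-m/(2\tau)}$ for $|y|\le\sqrt m$. Combining the two bounds,
$$h_t(y)^2\le cm\big(\mathbf 1\{|y|>\sqrt m\}+e^{-m/2}+e^{-mt^{2k}/2}\big).\tag{10}$$

Let $Y_t\sim G_t*\gamma$, and let $s_t$ be the logarithmic derivative of its density. For almost every $t$, $Y_t$ has finite variance. Integration by parts and the Cauchy–Schwarz inequality give
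$$\gamma_{v_t}[\psi]-G_t[\psi]=E\big[h_t(Y_t)\big(s_t(Y_t)+Y_t/\tau\big)\big]\le\big(Eh_t(Y_t)^2\big)^{1/2}I_{v_t}(G_t)^{1/2}.\tag{11}$$

*Step 4: Lower bound on the deficit.* Take $T=e^{m/16}$. We have
$$P(|Y_t|>\sqrt m)\le G_t(|x|>\sqrt m/2)+e^{-m/8}.$$
By (10) and the first constraint in (3),
$$\int_0^TEh_t(Y_t)^2\,dt\le cm\big(m^{-p/2}+Te^{-m/8}\big)\le cm^{1-p/2}.$$
For $t>T$, use $G_t[\psi]\ge0$ and the bound $\gamma_{v_t}[\psi]\le v_t^m$, which follows from (7). Note that $\int_T^\infty v_t^m\,dt\le cT^{1-m}$. Combining (6), (8) and (11) with Cauchy–Schwarz in $t$, we obtain
$$\delta\kappa(40m)^{-p/2}\le c\,(m^{1-p/2}\Delta)^{1/2}+c\,e^{-m(m-1)/16}.$$
Choose $m=\lceil c_1\sqrt{\log(e/\delta)}\rceil$. If $c_1=c_1(k)$ is large enough, the last term is at most half of the left side, for every $\delta\in(0,1)$. Hence
$$\Delta\ge c\,\delta^2m^{-1-p/2}\ge c\,\delta^2(\log(e/\delta))^{-\frac{2k+1}{4k}}.$$
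This proves the first inequality in (ii).

*Step 5: A first deformation.* Since $1-V_k/L_k\le1$, it suffices to prove the second inequality for $\delta\le\delta_0(k)$.

The functions $1$, $x^2$ and $|x|^p$ are linearly independent on $(0,1)$. We can therefore fix a smooth even function $q$, supported in $[-1,1]$, such that
$$\int q=\int x^2q=0,\qquad\int|x|^pq=-\kappa.$$
Let $\nu_t(x)=v_t^{-1/2}q(x/\sqrt{v_t})$ and $G_t^0=\gamma_{v_t}+\delta\nu_t$. For small $\delta_0$ we have $\delta|\nu_t|\le\gamma_{v_t}/4$ for all $t$. So $G^0_t$ is a symmetric density with variance $v_t$. By Fubini's theorem, $\int_0^\infty\nu_t(|x|>u)\,dt=-\kappa u^{-p}$, and (5) shows that $G^0$ is admissible.

The Fisher information of $G_t^0$ is
$$\frac1{v_t}\left(1+\delta^2\int\frac{(q'+xq)^2}{\gamma+\delta q}\right)\le\frac{1+c\delta^2}{v_t}.$$
By the van Trees inequality (Gill and Levit, 1995), a smooth prior density $G$ with Fisher information $\mathcal J$ satisfies $b(G)\ge1/(1+\mathcal J)$. Therefore
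$$\frac{v_t}{1+v_t}-b(G_t^0)\le c\,\delta^2\min(v_t,1/v_t).\tag{12}$$

*Step 6: Cancelling moments.* Moment matching makes Gaussian mixtures hard to distinguish (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Here we must match moments without changing $\int G_t^0\,dt$.

For an integer $m\ge100$, define $t_1\le1$ by $v_{t_1}=m/100$. Now put $T=2^m$ and $r=(2T)^{-k}$. Let $P_i$ be the orthonormal Legendre polynomials on $[-1,1]$. For $t_1\le t<T$, set
$$\rho_t(x)=\frac{\mathbf 1\{|x|\le r\}}{r}\sum_{i=0}^m\nu_t[P_i(\cdot/r)]\,P_i(x/r),\qquad\text{and let}\qquad\bar\rho=\frac1T\int_{t_1}^T\rho_t\,dt.$$
The function $\rho_t$ is even and has the same moments as $\nu_t$ up to order $m$. In particular, its moments of orders $0$ to $3$ vanish.

Recall that $|P_i(z)|\le\sqrt{i+1/2}$ for $|z|\le1$, and $|P_i(z)|\le\sqrt{i+1/2}\,(2|z|)^i$ for real $|z|\ge1$. Since $r\le\sqrt{v_t}\le\sqrt m$, we get
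$$\|\rho_t\|_\infty\le\frac{cm^2}{r}\left(\frac{2\sqrt{v_t}}{r}\right)^m\le e^{cm^2},\qquad|\rho_t[x^l]|+|\nu_t[x^l]|\le cm^2(2\sqrt{v_t})^l\quad(l\ge0).\tag{13}$$
For $l\le m$, the second bound follows from moment matching. For $l>m$, it follows from the first bound and the support of $\rho_t$.

Define
$$G_t=\begin{cases}G_t^0-\delta\rho_t,&t_1\le t<T,\\ G_t^0+\delta\bar\rho,&T\le t\le2T,\\ G_t^0,&\text{otherwise.}\end{cases}$$
For $t\in[t_1,2T]$ and $|x|\le r$, we have $\gamma_{v_t}(x)\ge\gamma(1)/\sqrt m$. Choose $m=\lfloor c_2\sqrt{\log(1/\delta)}\rfloor$ with $c_2=c_2(k)$ small, and then reduce $\delta_0$ so that $m\ge100$. By (13), the new corrections are at most $\gamma_{v_t}/4$ in absolute value. Hence $|G_t-\gamma_{v_t}|\le\gamma_{v_t}/2$ for all $t$.

Each $G_t$ is thus a symmetric density with variance $v_t$. Moreover, $\int(G_t-G_t^0)\,dt=0$, so $G$ is admissible.

*Step 7: Upper bound on the deficit.* By (12), the indices outside $[t_1,2T]$ contribute at most
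$$c\,\delta^2\big(t_1^{2k+1}+T^{1-2k}\big)\le c\,\delta^2m^{-1-p/2}.$$
Inside this interval, the deficit at $t$ equals $I_{v_t}(G_t)$ by Lemma C.1(b). We bound it with Lemma C.2, where the norm $\|\cdot\|_H$ is defined.

For $t_1\le t<T$, the moments of $\nu_t-\rho_t$ vanish up to order $m$. For $l>m$, we have $(4v_t)^l/l!\le(4e/100)^l\le9^{-l}$. By (13),
$$\|\nu_t-\rho_t\|_H^2\le cm^59^{-m}.$$
This range contributes at most $c\,\delta^2m^6(2/9)^m$.

For the same $t$, the inequality $\sum_{l\ge2}(l+1)a^l/l!\le\frac32a^2e^a$ and (13) give $\|\rho_t\|_H\le cm^2v_te^{m/50}$. Since $\int_{t_1}^\infty v_t\,dt\le cm$, the triangle inequality yields
$$\|\bar\rho\|_H\le cm^3e^{m/50}/T.$$
For $t\in[T,2T]$ we also have $\|\nu_t\|_H\le cv_t\le c/T$. The range $[T,2T]$ therefore contributes at most $c\,\delta^2m^6e^{m/25}2^{-m}$.

The last two contributions are $\delta^2$ times an exponentially small function of $m$. Hence $\Delta\le c\,\delta^2m^{-1-p/2}$, which is the second inequality in (ii). ∎

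### A.3 Proof of Theorem 3.3

By (4), we may take $A=1$. Put $T=C^{1/(2k-1)}$ and $\lambda=\sqrt{2\log T}$. The claim is that $V_k\sim\frac2{2-p}\lambda^{2-p}$.

Soft thresholding of $x+Z$ at level $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(x^2,1+\lambda^2)$ (Donoho and Johnstone, 1994a). Use this rule for $t\le T$ and the zero rule for $t>T$. By (3), every admissible profile satisfies
$$\int_0^\infty b(G_t)\,dt\le1+\int_0^{\sqrt{1+\lambda^2}}2u^{1-p}\,du+1=(1+o(1))\frac{2}{2-p}\lambda^{2-p}.$$

Conversely, fix $\eta\in(0,1/2)$ and let $a=(1-2\eta)\lambda$. Let $W$ be symmetric, with $1\le|W|\le a$ and $P(|W|>u)=u^{-p}$ for $1\le u<a$. Then
$$M:=EW^2\sim\frac2{2-p}a^{2-p},\qquad T':=(C/M)^{1/(2k-1)}=T^{1-o(1)}.$$
For $t\le T'$, let $G_t$ draw from the law of $W$ with probability $1/T'$ and equal zero otherwise. For $t>T'$, let it be the point mass at zero. This profile is admissible.

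For $t\le T'$, the posterior mean at $y$ is at most $ae^{y^2/2}/(T'-1)$ in absolute value. This tends to zero uniformly for $|y|\le(1-\eta)\lambda$, and hence on the event $|Z|\le\eta\lambda$. Since $|W|\ge1$, we get $T'b(G_t)\ge(1-o(1))M$. Let $\eta\to0$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

It suffices to bound the risk of $\tilde f$. Put $N=(n')^{1/(2k)}$, and note that $n'/n\to1$.

*Step 1: Cost of learning the weights.* This step adapts Theorem 2.1 of Rigollet and Tsybakov (2007) to densities that may be unbounded.

Condition on the first subsample. Normalize the nonzero functions $\sum_{j\in B}\hat\theta'_j\phi_j$ to obtain an orthonormal system $\{e_B\}$, and let $\mathcal S$ be its span. The system has at most $(\ell^2+1)^2$ elements. The coefficient of $e_B$ in $\tilde f-1$ is the mean of $e_B(X_i)$ over the second subsample. Therefore
$$E\|\tilde f-f\|^2\le E\operatorname{dist}^2(f-1,\mathcal S)+\frac1{n''}E\sum_B\int e_B^2f.$$
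Let $f_n=\sum_{j\le n}\theta_j\phi_j$. By Condition A(i) and the two restrictions,
$$\int e_B^2f\le\|f_n\|_\infty+\|e_B\|_\infty\|f-f_n\|=O\Big(\sum_{j\le n}j^{-k}+\sqrt n\,n^{1/2-k}\Big).$$
The second term of the risk bound is thus $O(n^{(1-k)_+-1}\log^6n)$, uniformly over the class. This is $o(N/n)$ because $(1-k)_+<1/(2k)$.

*Step 2: A limiting profile.* Choose densities $f=f^{(n)}\in\tilde\Theta_k$ and a subsequence along which $(n'/N)E\operatorname{dist}^2(f-1,\mathcal S)$ tends to the limit superior of its supremum over the class. Put $x_j=\sqrt{n'}\,\theta_j$. Let $Q_n$ give mass $1/(2N)$ to each of the points $(j/N,x_j)$ and $(j/N,-x_j)$, for $j\ge2$. The two restrictions imply
$$Q_n(|x|>u)\le(A/u)^p,\qquad\limsup_n\int_{t>T}x^2\,dQ_n\le CT^{1-2k}.$$

The first bound gives tightness on every strip $[0,T]\times\mathbf R$, and the marginal in $t$ converges to Lebesgue measure. Along a further subsequence, $Q_n$ therefore converges weakly on each strip to a measure $dt\,G_t(dx)$. By the portmanteau theorem, $(G_t)$ is an admissible profile.

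*Step 3: Approximating its Bayes rule.* Fix $T,\eta>0$. By Lemma C.1, the Bayes rule for $G_t$ is $y+s_t(y)$, where $s_t$ is odd and $Es_t(Y_t)^2\le1$ for $Y_t\sim G_t*\gamma$.

Approximate $s_t(y)$ in $L^2\big(\mathbf 1_{[0,T]}(t)\,dt\,(G_t*\gamma)(dy)\big)$ by a smooth function $h(t,y)$ that is odd in $y$ and compactly supported in $\{y\ne0\}$. For a close enough approximation, the function $K(t,x):=E(Z+h(t,x+Z))^2$ satisfies
$$\int_0^TG_t[K(t,\cdot)]\,dt\le\int_0^Tb(G_t)\,dt+\eta\le V_k(A,C)+\eta.\tag{14}$$
The function $K$ is bounded, continuous and even in $x$.

The weight function $w(t,y)=1+h(t,y)/y$ is Lipschitz, even in $y$, and equal to one for large $|y|$. The blocks meeting $[2,TN]$ cover a range $2\le j\le J$, where $\lfloor TN\rfloor\le J\le e^{1/\ell}TN<n$ for large $n$. Give each cell in these blocks the weight $w(i/N,y_i)$, where $i$ is its smallest element. Give all other cells weight zero. This defines an element of $\mathcal S$.

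If $j\le J$ lies in the same cell as $i$, the weights $w(i/N,y_i)$ and $w(j/N,y_j)$ differ by $O(1/\ell)$. Both equal one unless $|y_j|$ is below a fixed constant. With $\xi_j=y_j-x_j$, it follows that
$$n'E\operatorname{dist}^2(f-1,\mathcal S)\le\sum_{j=2}^JE\big(\xi_j+h(j/N,x_j+\xi_j)+O(1/\ell)\big)^2+n'C\lfloor TN\rfloor^{1-2k}.\tag{15}$$

*Step 4: Conclusion.* The summands in (15) are uniformly bounded, so those with $j<\sqrt N$ or $j>TN$ contribute $o(N)$.

Each $\xi_j$ is a normalized sum of centered, uniformly bounded i.i.d. variables. For $j\ge\sqrt N$, its variance tends to one uniformly by Lemma C.3. By the central limit theorem and the convergence of second moments, $\xi_j$ can be coupled with $Z$ so that $E(\xi_j-Z)^2\to0$, uniformly in such $j$. Since $h$ is bounded and Lipschitz, each remaining summand equals $K(j/N,x_j)+o(1)$, uniformly.

Weak convergence of $Q_n$ and (14) now give
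$$\limsup_n\frac{n'}{N}E\operatorname{dist}^2(f-1,\mathcal S)\le V_k(A,C)+\eta+CT^{1-2k}.$$
Let $\eta\to0$ and $T\to\infty$. ∎

## Appendix C. Additional Technical Results

The first lemma collects standard facts.

**Lemma C.1.** *Let $Y=X+Z$ with $X\sim G$ independent of $Z$. Let $g=G*\gamma$ and $s=g'/g$.*

*(a) The Bayes rule is $y+s(y)$, and $b(G)=1-Es(Y)^2$. The functional $b$ is concave and weakly continuous.*

*(b) For $v>0$, let $I_v(G)=E\big(s(Y)+Y/(1+v)\big)^2$. If $G[x^2]<\infty$, then*
$$\frac v{1+v}-b(G)=I_v(G)+\frac{v-G[x^2]}{(1+v)^2}.$$

*Proof.* Differentiating $g$ gives $E[Z\mid Y]=-s(Y)$, which proves the first two assertions. Concavity holds because $b$ is an infimum of linear functionals.

By Cauchy–Schwarz, $g'(y)^2/g(y)\le\int(y-x)^2\gamma(y-x)\,dG(x)$. Under weak convergence of $G$, both sides converge pointwise, and the right side always integrates to one. The generalized dominated convergence theorem gives continuity.

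For (b), expand the square and use $E[Ys(Y)]=-1$. ∎

**Lemma C.2.** *For an integrable, compactly supported function $\nu$, let $\|\nu\|_H^2=\sum_{l\ge0}(l+1)\,\nu[x^l]^2/l!$. If $\int\nu=0$ and $|\nu|\le\gamma_v/2$, then*
$$I_v(\gamma_v+\nu)\le2\sqrt{1+v}\,\|\nu\|_H^2 .$$

*Proof.* Put $\tau=1+v$ and $F=\nu*\gamma$. Since $\gamma_\tau+F\ge\gamma_\tau/2\ge\gamma/(2\sqrt\tau)$,
$$I_v(\gamma_v+\nu)=\int\frac{(F'+yF/\tau)^2}{\gamma_\tau+F}\le2\sqrt\tau\int\frac{(F'+yF/\tau)^2}{\gamma}.$$
Let $H_l$ be the Hermite polynomials, normalized by $\gamma[H_l^2]=l!$. Their generating function gives $F=\gamma\sum_l\nu[x^l]H_l/l!$. The identities $(\gamma H_l)'=-\gamma H_{l+1}$ and $H_l'=lH_{l-1}$ then yield
$$\int\frac{(F')^2}\gamma=\|\nu\|_H^2,\qquad\int\frac{(F'+yF)^2}{\gamma}=\sum_l\frac{l\,\nu[x^l]^2}{l!}\le\|\nu\|_H^2 .$$
Finally, $F'+yF/\tau$ is a convex combination of $F'$ and $F'+yF$. ∎

**Lemma C.3.** *Under Condition A, $\sup_{f\in\tilde{\mathcal A}_k}|\operatorname{Var}_f\phi_j(X_1)-1|\to0$ as $j\to\infty$.*

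*Proof.* The difference equals $\int(\phi_j^2-1)f-\theta_j^2$. The tail restriction gives $\theta_j\to0$ uniformly, and it makes $\mathcal A_k$ compact in $L^2$. A bounded weakly null sequence of functionals converges to zero uniformly on compact sets. ∎
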